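\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{exmpl}{Example}[section]

\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\sigmav}{\boldsymbol{\sigma}}
\newcommand{\psiv}{\boldsymbol{\psi}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Adversarial Robustness of Multivariate $M$-Estimators:\\ Short Proofs}
\author{Claude}
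\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the two theorems of Bayraktar and Lai on the adversarial influence function (AIF) of multivariate $M$-estimators. We first obtain their formula for AIF by exchanging two maxima. We then obtain their optimal location and scale estimators under outlier constraints as the equality case of a single Cauchy--Schwarz bound. The parameters of these estimators are constructed as explicit infima, so no calculus of variations, multiplier rule or separation theorem is needed. The argument applies to every symmetric density. We also correct three points in the formulation of the second theorem, and show by examples that each correction is necessary.
\end{abstract}

\section{Introduction}

Classic robust statistics protects an estimator against a small fraction of arbitrary observations \citep{Huber,Hampel}. An adversary who sees the data can instead move every observation by a small, well-chosen amount. \citet{LB} introduced the adversarial influence function (AIF) to measure the effect of such attacks on scalar estimators. Two questions arise: 1) How large is the AIF of a given estimator? 2) Which estimator has the smallest AIF, if the influence of outliers must also stay bounded?

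\citet{BL} study both questions for vector parameters. Their Theorem 3.1 computes the AIF of an $M$-estimator. Its proof shows that two optimization problems are equivalent, and then solves a linear program for $p=1$ and a Karush--Kuhn--Tucker system for $p>1$. Their Theorem 4.1 describes the optimal location and scale scores under outlier constraints. Its proof treats two variational problems in turn. Each has a function-valued multiplier, and the optimality conditions are quoted from texts on the calculus of variations. We know of no later proof. In this paper, we prove both theorems directly.

Firstly, AIF is a multiple of the $\ell_p\to\ell_1$ norm of a Jacobian, so H\"older's inequality gives the formula for all $p$ at once. This use of dual norms is standard in the study of adversarial examples \citep{Goodfellow,SG}, and we claim no novelty for it.

Secondly, the location and scale problems are the same least-norm problem. One chain of inequalities, \eqref{eq:chain} below, shows that a score of the stated form is the unique optimum. For the converse, we produce the parameters one at a time as infima (Lemma~\ref{lem:price}), and the same chain forces the optimum to have that form. The proof takes no variations and uses no compactness or moment assumption.

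The ingredients of this second proof have precedents. Without outlier constraints, the chain is an instance of the Wasserstein--Cram\'er--Rao bound \citep{LZ,GJS}, which \citet{AM} prove by Cauchy--Schwarz. \citet{JYGS} extend that bound to a different tradeoff, with variance in place of outlier sensitivity. Checking a clipped score against its competitors by a direct inequality goes back to Hampel \citep[see][]{Hampel}. Positive parts are known to solve nonnegative least-norm problems \citep{MSSW}, and \citet{BorweinLewis} treat such problems by general duality theory. Lemma~\ref{lem:price} is a special case of the theorem of the alternative of \citet{FGH}, and we prove it by the one-dimensional step in the usual proof of the Hahn--Banach theorem. Our contribution is to reduce the tradeoff theorem to these two elementary facts.

Theorem 4.1 of \citet{BL} is not correct exactly as printed, and our statement reflects three corrections. The distribution function of the noise $Z$ must be replaced by that of $|Z|$. The converse needs strict feasibility, which is automatic for feasible problems with Gaussian, Laplace or Student noise. Finally, the theorem concerns the two decoupled problems treated in its original proof. These do not always solve the joint problem that motivates them.

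Section~\ref{sec:model} fixes the notation. Section~\ref{sec:aif} proves the formula for AIF. Section~\ref{sec:trade} states the tradeoff theorem, which is proved in Appendix~\ref{app:main}. Section~\ref{sec:ex} gives the examples behind the three corrections, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}

In this section, we recall the setting of \citet{BL}.

\subsection{Problem Formulation}

The data form a matrix $\Xv=[\xv_1,\cdots,\xv_N]\in\mathbb{R}^{m\times N}$, and $\tv_N(\Xv)\in\mathbb{R}^q$ is an estimate of a parameter $\thetav$. For $p\geq1$ and $\delta>0$, the largest change that the adversary can cause is
\[
f(\tv_N,\Xv,p,\delta)=\sup\Big\{\|\tv_N(\Xv+\Delta\Xv)-\tv_N(\Xv)\|_1:\ \|\mathrm{Vec}(\Delta\Xv)\|_p\leq (mN)^{1/p}\delta\Big\},
\]
in which $\mathrm{Vec}$ lists the entries of a matrix. The adversarial influence function is
\[
\AIF(\tv_N,\Xv,p)=\lim_{\delta\downarrow0}f(\tv_N,\Xv,p,\delta)/\delta.
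\]

\subsection{M-Estimator and Influence Function (IF)}

An $M$-estimator with score $\psiv$ is a solution of
\[
\Gv(\Xv,\tv_N):=\sum_{n=1}^N\psiv(\xv_n,\tv_N)=\mathbf{0},
\]
and we write its AIF as $\AIF(\psiv,\Xv,p)$. We assume that $\Gv$ is differentiable at $(\Xv,\tv_N(\Xv))$ and that the chosen root $\tv_N$ is continuous at $\Xv$. Both assumptions are implicit in \citet{BL}, where $\Gv$ and $\tv_N$ are differentiated.

The score is Fisher consistent if $\E_{\thetav}\{\psiv(\cdot,\thetav)\}=\mathbf{0}$. Its influence function is then $\mathrm{IF}(\xv)=-[\E_{\thetav}\{\partial\psiv/\partial\thetav\}]^{-1}\psiv(\xv,\thetav)$, and its gross-error sensitivity is $\gamma_u^*=\sup_{\xv}\|\mathrm{IF}(\xv)\|_2$ \citep{Hampel}.

\section{Characterizing AIF}\label{sec:aif}

Let $\Gv'_{\thetav}$ and $\Gv'_{\Xv}$ be the Jacobians of $\Gv$ with respect to $\thetav$ and $\mathrm{Vec}(\Xv)$, evaluated at $(\Xv,\tv_N(\Xv))$. Let $p'=p/(p-1)$, with $p'=\infty$ for $p=1$.

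\begin{thm}[Bayraktar and Lai]\label{thm:aif}
If $p\geq1$ and $\Gv'_{\thetav}$ is invertible, then
\[
\AIF(\psiv,\Xv,p)=(mN)^{1/p}\max_{\sigmav\in\{-1,1\}^q}\left\|\sigmav^T[\Gv'_{\thetav}]^{-1}\Gv'_{\Xv}\right\|_{p'}.
\]
\end{thm}

\begin{proof}
Put $\Av=[\Gv'_{\thetav}]^{-1}\Gv'_{\Xv}$, $\vv=\mathrm{Vec}(\Delta\Xv)$ and $\dv=\tv_N(\Xv+\Delta\Xv)-\tv_N(\Xv)$. Expanding $\Gv=\mathbf{0}$ as $\vv\to\mathbf{0}$ gives $\dv=-\Av\vv+o(\|\vv\|_p+\|\dv\|_1)$. Hence $\dv=O(\|\vv\|_p)$, and the remainder is $o(\|\vv\|_p)$. It follows that
\[
\frac{\AIF(\psiv,\Xv,p)}{(mN)^{1/p}}
=\max_{\|\vv\|_p\leq1}\|\Av\vv\|_1
=\max_{\|\vv\|_p\leq1}\max_{\sigmav}\sigmav^T\Av\vv
=\max_{\sigmav}\|\sigmav^T\Av\|_{p'},
\]
in which the last step exchanges the maxima and uses H\"older's inequality with its equality case.
\end{proof}

The equality case also gives an attack that is optimal up to $o(\delta)$. Let $\mathbf{a}=\sigmav^T\Av$ for a maximizing $\sigmav$. For $p>1$, the adversary spends the full budget in the direction with entries $-\mathrm{sign}(a_j)|a_j|^{p'-1}$. For $p=1$, it spends the budget on one entry with the largest $|a_j|$.

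\section{Optimal Adversarial Robustness vs Outlier Robustness Tradeoff}\label{sec:trade}

In this section, the observations are distributed as $\theta_1+\theta_2Z$, in which $Z$ has a symmetric density $f_0$ and distribution function $F_0$. We write $H=2F_0-1$ for the distribution function of $|Z|$ on $[0,\infty)$.

\subsection{Population Case}

The score consists of an odd function $\psi_1$ and an even function $\psi_2$ of $z=(x-\theta_1)/\theta_2$. Both are Fisher consistent, locally absolutely continuous and nondecreasing on $[0,\infty)$, with $\E\{\psi_i'(Z)^2\}<\infty$. The constants $B_1=\E\{\psi_1'(Z)\}$ and $B_2=\E\{Z\psi_2'(Z)\}$ are positive and finite. The two design criteria in \citet{BL} are
\begin{equation}\label{eq:criteria}
\AIF(\psiv,F_0,2)^2=\sum_{i=1}^2\frac{\E\{\psi_i'(Z)^2\}}{B_i^2},
\qquad
(\gamma_u^*)^2=\sup_z\sum_{i=1}^2\frac{\psi_i(z)^2}{B_i^2}.
\end{equation}
With the constraint $\gamma_u^*\leq\xi$ in view, they split the budget as $\xi^2=\xi_1^2+\xi_2^2$, with $\xi_1,\xi_2>0$, and pose the problems
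\begin{align*}
\text{P1:}\quad&\min\ \E\{\psi_1'(Z)^2\}/B_1^2\quad\text{s.t.}\quad\psi_1(\infty)\leq\xi_1B_1,\\
\text{P2:}\quad&\min\ \E\{\psi_2'(Z)^2\}/B_2^2\quad\text{s.t.}\quad\psi_2(\infty)\leq\xi_2B_2,\quad|\psi_2(0)|\leq\xi B_2.
\end{align*}
We call a problem \emph{strictly feasible} if some score satisfies its displayed constraints strictly.

Multiplying a score by a positive constant changes neither problem. We therefore normalize $B_1=B_2=2$, that is,
\begin{equation}\label{eq:norm}
\int_0^\infty\psi_1'f_0\di z=1,\qquad\int_0^\infty z\psi_2'f_0\di z=1.
\end{equation}
By Tonelli's theorem, $\E\{\psi_2(Z)\}=\psi_2(0)+\int_0^\infty\psi_2'(z)\,\mathbb{P}(|Z|>z)\di z$. Fisher consistency of $\psi_2$ thus amounts to
\begin{equation}\label{eq:center}
\psi_2(0)=-\int_0^\infty\psi_2'(1-H)\di z.
\end{equation}
Since $\psi_1(0)=0$, the three constraints become
\begin{equation}\label{eq:budget}
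\int_0^\infty\psi_1'\di z\leq2\xi_1,\qquad
\int_0^\infty\psi_2'H\di z\leq2\xi_2,\qquad
\int_0^\infty\psi_2'(1-H)\di z\leq2\xi.
\end{equation}
These bounds make the derivatives integrable, so we may optimize over the derivatives and recover the scores by integration. Setting $\psi_i'=0$ on $\{f_0=0\}$ preserves the objectives, \eqref{eq:norm} and \eqref{eq:budget}, and we always do so. Formulas for $\psi_i'$ hold for almost every $z>0$ with $f_0(z)>0$.

\subsection{Optimal AIF vs IF Tradeoff}

\begin{thm}[Bayraktar and Lai, corrected]\label{thm:trade}
Let $f_0$ be any symmetric density, and normalize the scores as above. A feasible $\psi_1$ is the unique solution of P1 if, for some $\nu^*\in\mathbb{R}$ and $\vartheta_1^*\geq0$,
\begin{equation}\label{eq:loc}
\psi_1'(z)=\left[\nu^*-\frac{\vartheta_1^*}{f_0(z)}\right]^+,
\qquad
\vartheta_1^*\left(\int_0^\infty\psi_1'\di z-2\xi_1\right)=0.
\end{equation}
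A feasible $\psi_2$, whose value at $0$ is given by \eqref{eq:center}, is the unique solution of P2 if, for some $\nu^*\in\mathbb{R}$ and $\vartheta_1^*,\vartheta_2^*\geq0$,
\begin{equation}\label{eq:scale}
\begin{gathered}
\psi_2'(z)=\left[\nu^*z-\frac{\vartheta_2^*+(\vartheta_1^*-\vartheta_2^*)H(z)}{f_0(z)}\right]^+,\\
\vartheta_1^*\left(\int_0^\infty\psi_2'H\di z-2\xi_2\right)
=\vartheta_2^*\left(\int_0^\infty\psi_2'(1-H)\di z-2\xi\right)=0.
\end{gathered}
\end{equation}
Conversely, if either problem is strictly feasible, then every solution of it has the stated form.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

With the constraints \eqref{eq:budget} removed and $\E\{Z^2\}<\infty$, the same proof gives $\psi_1'=2$ and $\psi_2'(z)=z/\int_0^\infty t^2f_0(t)\di t$. These are the unconstrained minimizers of AIF found in \citet[Section 4.2.1]{BL}.

The next proposition is not used in the proof of the theorem. It shows that solutions exist and that strict feasibility is a mild condition.

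\begin{prop}\label{prop:feas}
Suppose that P1 (respectively, P2) is feasible.
\begin{enumerate}
\item[(a)] It has a solution, provided in the case of P2 that $\E\{Z^2\}<\infty$.
\item[(b)] It is strictly feasible if $f_0$ is positive and real analytic on $(0,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:feas}.
\end{proof}

We now return to the joint problem of minimizing AIF subject to $\gamma_u^*\leq\xi$. Taking $z=0$ and $z\to\infty$ in \eqref{eq:criteria} shows that any pair with $\gamma_u^*\leq\xi$ is feasible for P1 and P2 under some split. Hence the solutions of P1 and P2 for a best split solve the joint problem whenever they satisfy $\gamma_u^*\leq\xi$. This holds, for instance, if $|\psi_2(0)|\leq\psi_2(\infty)$, since then both $|\psi_1|$ and $|\psi_2|$ are largest at infinity. Example~\ref{ex:joint} shows that it can fail.

\section{Examples}\label{sec:ex}

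In this section, we show that each of the three corrections is needed. The proofs of the theorems do not depend on these examples.

\begin{exmpl}\textbf{The centering constant.}
\citet{BL} print \eqref{eq:center} and \eqref{eq:scale} with $F_0$ in place of $H$. Since $1-H=2(1-F_0)$, their constant gives $\E\{\psi_2(Z)\}=\int_0^\infty\psi_2'(1-F_0)\di z>0$. For Laplace noise and $\psi_2'(z)=z$, it yields $(z^2-1)/2$, whereas the Fisher consistent score is $z^2/2-1$. The argument of Appendix~\ref{app:main} uses only $0\leq H\leq1$. With $F_0$ in place of $H$, it therefore also proves the formulas as printed, for the program called P2b in their Appendix C.
\end{exmpl}

\begin{exmpl}\textbf{Strict feasibility.}
Let $f_0(z)=\frac13\min\{1,(2-|z|)^+\}$ and $\xi_1=3/2$. The constraints of P1 give $\int_0^\infty\psi_1'(1-3f_0)\di z\leq0$, so $\psi_1'$ vanishes beyond $1$. By Cauchy--Schwarz, the solution has $\psi_1'=3$ on $(0,1)$. Every function of the form \eqref{eq:loc} is continuous on $(0,2)$, so the solution is not of that form.
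\end{exmpl}

\begin{exmpl}\label{ex:joint}\textbf{The joint problem.}
The passage to P1 and P2 in \citet{BL} rests on the claim that the supremum in \eqref{eq:criteria} occurs at $0$ or $\infty$. It can occur in between, because $|\psi_1|$ may grow while $\psi_2$ stays at its negative minimum. Let $\xi=2/5$ and
\[
H(z)=\max\{\sqrt{5z}/32,\ (5z)^3\},\qquad 0\leq z\leq1/5.
\]
Since $f_0=H'/2$, we have $H/f_0=4z$ on $(0,1/20)$ and $H/f_0=2z/3$ on $(1/20,1/5)$.

The joint problem is strictly feasible. Indeed, take $\psi_1'$ constant on the support, and take $\psi_2'$ proportional to the indicator of $\{1/2<H<1\}$. Then $|\psi_1|/B_1\leq1/5$ and $|\psi_2|/B_2\leq\psi_2(\infty)/B_2=1/3$, so $(\gamma_u^*)^2\leq34/225<\xi^2$.

However, whatever the split, no pair satisfying \eqref{eq:loc} and \eqref{eq:scale} has $\gamma_u^*\leq\xi$. Suppose first that $\vartheta_2^*>0$. As $z\downarrow0$, we have $zf_0(z)\to0$ and $f_0(z)\to\infty$. Thus $\psi_2(z)/B_2=-\xi$ and $\psi_1(z)>0$ for all small $z>0$, and $\gamma_u^*>\xi$. Suppose next that $\vartheta_2^*=0$. Then $\psi_2'$ equals $\alpha z$ on the first interval and $\beta z$ on the second, with $0\leq\alpha\leq\beta$. Put
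\[
I_1=\int_0^{1/4}t(1-\sqrt{t}/32)\di t\leq\frac1{32},\qquad I_2=\int_{1/4}^1t(1-t^3)\di t\geq\frac14.
\]
Substituting $t=5z$ gives $|\psi_2(0)|\geq\beta I_2/25$ and $B_2\leq\beta\,\E\{Z^2\}=2\beta(I_1+I_2)/25$. Hence $\gamma_u^*\geq|\psi_2(0)|/B_2\geq4/9>\xi$.
\end{exmpl}

\section{Conclusion}\label{sec:con}

We have derived the AIF of a multivariate $M$-estimator from the equality case of H\"older's inequality, and the optimal location and scale scores from the equality case of the Cauchy--Schwarz inequality. We have also shown that the decoupled problems are only a relaxation of the joint problem. We do not determine the joint optimum when this relaxation is not tight.

\appendix

\section{Proof of Theorem~\ref{thm:trade}}\label{app:main}

On $\{z>0:f_0(z)>0\}$, write $\ip{g}{h}=\int ghf_0\di z$ and $\|g\|^2=\ip{g}{g}$. By \eqref{eq:norm} and \eqref{eq:budget}, each problem asks for a derivative $g$ of least (finite) norm subject to
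\begin{equation}\label{eq:prog}
g\geq0,\qquad\ip{g}{w}=1,\qquad\ip{g}{a_i}\leq c_i\quad(i=1,\cdots,k),
\end{equation}
with the nonnegative data
\begin{align*}
\text{P1:}\quad&w=1,\quad a_1=1/f_0,\quad c_1=2\xi_1;\\
\text{P2:}\quad&w=z,\quad a_1=H/f_0,\quad c_1=2\xi_2,\quad a_2=(1-H)/f_0,\quad c_2=2\xi.
\end{align*}
For $\nu\in\mathbb{R}$ and $\vartheta_i\geq0$, put $u=\nu w-\sum_i\vartheta_ia_i$. Every feasible $g$ satisfies
\begin{equation}\label{eq:chain}
\nu-\sum_i\vartheta_ic_i\ \leq\ \ip{g}{u}\ \leq\ \ip{g}{u^+}\ \leq\ \|g\|\,\|u^+\|.
\end{equation}
Conditions \eqref{eq:loc} and \eqref{eq:scale} both say that $g=u^+$ and that the first inequality is an equality.

\medskip\noindent\textbf{Sufficiency.}
If a feasible $g^*$ satisfies these conditions, the left side of \eqref{eq:chain} is $\ip{u^+}{u}=\|g^*\|^2$. Hence $\|g^*\|\leq\|g\|$ for every feasible $g$. Equality makes $g$ a multiple of $g^*$, and then $\ip{g}{w}=1$ gives $g=g^*$.

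\medskip\noindent\textbf{Necessity.}
The parameters come from the following lemma.

\begin{lem}\label{lem:price}
Let $L,C_1,\cdots,C_k$ be positively homogeneous real functions on a convex cone $D$, with $L(g+h)\geq L(g)+L(h)$ and each $C_i$ additive. Suppose that all $C_i$ are negative at some common point, and that $L\leq0$ wherever all $C_i\leq0$. Then $L\leq\sum_i\vartheta_iC_i$ on $D$ for some $\vartheta_i\geq0$.
\end{lem}

\begin{proof}
For $k=1$, set
\[
\vartheta_1=\inf\{-L(g):C_1(g)=-1\}\in[0,\infty).
\]
By homogeneity, it suffices to check $L(h)\leq\vartheta_1C_1(h)$ when $C_1(h)$ is $-1$, $0$ or $1$. The first case holds by definition and the second by hypothesis. In the third, every $g$ with $C_1(g)=-1$ has $C_1(g+h)=0$. Thus $L(g)+L(h)\leq L(g+h)\leq0$, which gives $L(h)\leq\vartheta_1$.

For $k>1$, induction on the cone $\{C_k\leq0\}$ gives $L-\sum_{i<k}\vartheta_iC_i\leq0$ there. Now apply the case $k=1$ to this function and $C_k$.
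\end{proof}

Let $g^*$ be optimal and $\rho=\|g^*\|>0$. On the cone $D$ of all $g\geq0$ for which $\|g\|$, $\ip{g}{w}$ and all $\ip{g}{a_i}$ are finite, put
\[
L(g)=\rho^2\ip{g}{w}-\rho\|g\|,\qquad C_i(g)=\ip{g}{a_i}-c_i\ip{g}{w}.
\]
If all $C_i(g)\leq0$, then either $\ip{g}{w}=0$ or $g/\ip{g}{w}$ is feasible, and in both cases $L(g)\leq0$. By strict feasibility, the lemma applies. With $\nu=\rho^2+\sum_i\vartheta_ic_i$, its conclusion reads
\[
\ip{g}{u}\leq\rho\|g\|\qquad\text{for all }g\in D.
\]
Take $g=u^+\,\mathbb{I}(w+\sum_ia_i\leq n)$, which lies in $D$ because $f_0$ is integrable. Then $\ip{g}{u}=\|g\|^2$, so $\|g\|\leq\rho$, and letting $n\to\infty$ gives $\|u^+\|\leq\rho$.

For $g=g^*$, the chain \eqref{eq:chain} now starts at $\rho^2$ and ends at a value at most $\rho^2$. It is therefore an equality throughout, and $\|u^+\|=\rho=\|g^*\|$. Equality in Cauchy--Schwarz gives $g^*=u^+$, which completes the proof. \qed

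\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}

We keep the notation of Appendix~\ref{app:main}.

(a) Here $\|w\|<\infty$. The set \eqref{eq:prog} is nonempty and convex. It is closed in $L^2(f_0\di z)$, by continuity of $\ip{\cdot}{w}$ and by Fatou's lemma along an almost everywhere convergent subsequence. Hence it has an element of least norm.

(b) Suppose that the problem is not strictly feasible. We claim that $\sum_i\lambda_iC_i\geq0$ on $D$ for some $\lambda_i\geq0$, not all zero. This is clear if $C_1\geq0$ on $D$. Otherwise $k=2$ and $C_1(g_0)<0$ for some $g_0\in D$. Then $C_1(g)\leq0$ implies $C_2(g)\geq0$, since otherwise a multiple of $g+\varepsilon g_0$ would be strictly feasible for small $\varepsilon>0$. Lemma~\ref{lem:price}, applied to $L=-C_2$ and the single constraint $C_1$, proves the claim.

Testing the claim on indicators of subsets of $\{w+\sum_ia_i\leq n\}$ shows that $\sum_i\lambda_i(a_i-c_iw)\geq0$ almost everywhere. A feasible $g$ has $\sum_i\lambda_iC_i(g)\leq0$, so this function vanishes almost everywhere on $\{g>0\}$, a set of positive measure. Being analytic, it vanishes on $(0,\infty)$. For P1, this makes $f_0$ a positive constant. For P2, it makes $f_0$ a nonzero combination of $H(z)/z$ and $(1-H(z))/z$ with nonnegative coefficients. None of these functions is integrable on $(0,\infty)$, a contradiction. \qed

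\end{document}
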